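# Sure Screening under Vanishing Heteroscedastic Noise: The Optimal Signal Exponent Depends on the Screening Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how weak a signal can survive feature screening when the noise scale σ depends on the covariates in an arbitrary, unknown way and satisfies $P(\sigma\le t)\asymp t^a$ with $0<a\le1$. The covariates have bounded conditional densities and second moments. The errors have a bounded two-piece unimodal density, such as the asymmetric normal, and a fraction $n^{-\gamma}$ of the data may be outliers. Suppose that $\log p=n^{\alpha+o(1)}$, that at most $k_0=n^{o(1)}$ variables are active, and that $k$ variables are retained, with $d=\lfloor k/k_0\rfloor$ fixed. We find the exact exponent $\eta^*$ such that coefficients of size $n^{-\eta_1}$ can be surely screened for $\eta_1<\eta^*$ and cannot for $\eta_1>\eta^*$. For clean data and $a=1$, it is $\min\{1-\alpha,\max(1/2,1-1/d)\}$. Enlarging the retained set by a constant factor can therefore improve the signal requirement by a power of $n$. For $\alpha>0$, under an additional design condition, the exponent is attained in time $p^{2+o(1)}$.

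**Keywords:** expectile regression; feature screening; heteroscedasticity; minimax lower bound; outliers

**MSC:** 62J05; 62C20; 62F35

## 1. Introduction

When the number $p$ of covariates is exponential in a power of the sample size $n$, an analysis usually starts by reducing them to a list of $k$ candidates. A rule has the sure screening property if this list contains every active variable with probability tending to one. Fan and Lv [1] introduced the property for marginal correlations, and Xu and Chen [2] obtained it for a sparsity-restricted likelihood. Wu, Han and Wang [3] addressed heterogeneity and outliers by combining the $L_2E$ criterion [4] with the expectile loss [5]. For $\log p=O(n^\alpha)$, signals of size $n^{-\eta_1}$ and $k=O(n^{\eta_2})$, their main theorem requires

$$2\eta_1+\eta_2<1-\alpha. \tag{1}$$

Other guarantees for robust or heteroscedastic screening, such as [6,7], also concern signals above $n^{-1/2}$. For homoscedastic normal errors this barrier is unavoidable [8,9].

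The heteroscedastic example in [3], a variant of the model in [10], has a feature that (1) does not reflect. Its noise scale is uniformly distributed, so some observations are almost noiseless. Such observations can give rates faster than root-$n$ for means and regression coefficients [11–14]. Support recovery has also been studied for general noise channels [15] and for data of mixed quality [16]. To our knowledge, the fast regression rates in this literature treat the noise levels as unrelated to the design. If the scale depends on the covariates, the precise observations may lie exactly where competing models make the same prediction.

We determine how much this dependence can cost, and find that the answer is governed by the length of the list. Under the conditions of Section 3.1, there are three results.

1. A screening rule based on pairwise $L_2E$ comparisons succeeds below an explicit exponent $\eta^*$, without knowing the scale function. On clean data, this range strictly contains (1).
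2. When $k=n^{o(1)}$, no rule succeeds above $\eta^*$, even if it knows the scale function.
3. When $k=n^{o(1)}$ and $\alpha>0$, a further design condition allows the exponent to be attained in time $p^{2+o(1)}$.

For example, take clean data, a uniformly distributed scale, fixed $k_0$ and polynomially many covariates. The critical signal is $n^{-1/2}$ for $k_0\le k<3k_0$, $n^{-2/3}$ for $k=3k_0$, and $n^{-3/4}$ for $k=4k_0$, up to factors $n^{o(1)}$. The closest trade-off we know occurs in list-decodable mean estimation [17], where the error decreases as the inverse square root of the logarithm of the list size.

Several ingredients are borrowed. Shrinking a window to exploit precise observations is the idea behind modal estimators [11]. Bounded pairwise comparisons follow the approach of Le Cam and Birgé and of ρ-estimation [18]. Using outliers to equalize hypotheses comes from [19,20], and the use of second moments in our fast algorithm is related to [21].

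Section 2 gives the model and the rule. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Model and Method

### 2.1. The Heteroscedastic Expectile Model

Fix $\tau\in(0,1)$ and let $\rho_\tau(t)=|\tau-I(t\le0)|\,t^2$. A clean observation satisfies

$$y=x^T\beta^*+e,\qquad e=\sigma\varepsilon, \tag{2}$$

where $\sigma>0$ is unobserved and $\varepsilon$ is independent of $(x,\sigma)$. The scale may be a function of $x$, or it may be random given $x$.

We observe $n$ independent draws from $(1-\nu)P+\nu Q$. Here $P$ is the law of $(x,y)$ in (2) and $Q$ is arbitrary, so outliers may affect both the covariates and the response. The true model $\mathcal M^*$ is the support of $\beta^*$. A screening rule returns a set $\widehat{\mathcal M}$ of at most $k$ indices.

### 2.2. Pairwise $L_2E$ Screening

Write $K(t)=\exp\{-\rho_\tau(t)\}$ and $r_i(\beta)=y_i-x_i^T\beta$. The $L_2E$ loss in [3] is minus the average of $K(r_i(\beta))$. We introduce a bandwidth $h$ and compare two vectors at a time. Define

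$$Z(r,r')=\frac{K(r)-K(r')}{\min(1,|r-r'|)},\qquad Z(r,r)=0.$$

On a half-sample of size $m=\lfloor n/2\rfloor$, the evidence for $\beta$ against $\beta'$ is

$$T_h(\beta,\beta')=\frac1m\sum_i Z\Big(\frac{r_i(\beta)}h,\frac{r_i(\beta')}h\Big).$$

The denominator of $Z$ gives relatively more weight to observations at which the two predictions are close. These may be the only precise observations.

Let $A=3+1/a$, with $a$ as in Condition (C5) below, and let $\Gamma=n^{-A}\mathbb Z\cap[-2n,2n]$. For a set $J$ of covariates, let $\mathcal B(J)$ consist of the vectors in $\Gamma^p$ with at most $k_0$ non-zero entries, all in $J$. Put

$$\xi=\frac{k_0\log(n+|J|)}n,\qquad z=\big(\nu+\xi+\sqrt{h^a\xi}\,\big)\log n.$$

A *pass* with parameters $(J,k',h)$ has three steps.

1. Form the set $\mathcal C=\{\beta'\in\mathcal B(J):T_h(\beta,\beta')\le z\text{ for all }\beta\in\mathcal B(J)\}$.
2. Give covariate $j$ the score $w_j=\max_{\beta'\in\mathcal C}|\beta'_j|$, or zero if $\mathcal C$ is empty.
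3. Return the $k'$ indices of $J$ with the largest scores, or all of $J$ if $|J|\le k'$.

The *two-pass rule* applies the pass $(\{1,\dots,p\},k_0\lceil\log n\rceil,h_1)$ to the first half-sample, obtaining a set $J$. It then applies the pass $(J,k,h_2)$ to the second half-sample.

## 3. The Sure Screening Property and Its Limit

### 3.1. Sure Screening Property

The exponents below and the constant $B\ge1$ do not depend on $n$.

**(C1)** $p\ge n$ and $\log p=n^{\alpha+o(1)}$ with $0\le\alpha<1$. Also, $\max(\nu,1/n)=n^{-\gamma}$ with $0<\gamma\le1$.

**(C2)** $\|\beta^*\|_0\le k_0$, and $b\le|\beta_j^*|\le n$ for $j\in\mathcal M^*$, where $b=n^{-\eta_1}$ and $\eta_1>0$. Moreover, $k_0=n^{\eta_2+o(1)}$ with $0\le\eta_2<1-\alpha$, and $d=\lfloor k/k_0\rfloor\ge1$ is fixed.

**(C3)** For each $j$, $\mathbb Ex_j^2\le B$, and the conditional density of $x_j$ given the other covariates is at most $B$.

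**(C4)** The density of $\varepsilon$ is $g(\rho_\tau(t))$ for a fixed, bounded, non-increasing function $g$.

**(C5)** $B^{-1}t^a\le\mathbb P(\sigma\le t)\le Bt^a$ for $0<t\le1$, where $0<a\le1$.

Clean data correspond to $\gamma=1$. Condition (C3) allows correlated normal designs whose eigenvalues are bounded above and below, but excludes discrete covariates. Condition (C4) describes the two-piece unimodal laws. It covers the asymmetric normal working model of [3] and, at $\tau=1/2$, every bounded symmetric unimodal density. When the mean exists, it makes $x^T\beta^*$ the conditional τ-expectile. Condition (C5) restricts only the marginal law of σ.

Define

$$\phi(s)=s\Big(\frac1a-\frac1d\Big)+\min\Big\{\gamma-s,\frac{1-\eta_2-s}2\Big\},$$

$$\eta^*=\min\Big\{\frac{1-\alpha-\eta_2}a,\ \max_{0\le s\le\min(\gamma,1-\eta_2)}\phi(s)\Big\}. \tag{3}$$

Here $\phi(s)$ is the exponent obtained from the most precise fraction $n^{-s}$ of the data.

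**Proposition 1.** *Assume (C1)–(C5). Let $J\supseteq\mathcal M^*$ be non-random, let $k'\ge Dk_0$ for an integer $D=D_n\ge1$, and let $n^{-1/a}\le h\le1$. If*

$$Dz=o\big(h^a\min\{1,\ b\,h^{a/D}/h\}\big), \tag{4}$$

*then the pass $(J,k',h)$ retains $\mathcal M^*$ with probability tending to one. If σ is independent of $x$, the factor $h^{a/D}$ may be omitted.*

**Theorem 1.** *Assume (C1)–(C5) and $\eta_1<\eta^*$. There are bandwidths $h_1,h_2$, depending only on $n$, $d$ and the exponents, for which the two-pass rule satisfies*

$$\mathbb P(\mathcal M^*\subseteq\widehat{\mathcal M})\to1.$$

*The convergence is uniform over the permitted $\beta^*$, the permitted laws of $(x,\sigma)$, and all $Q$.*

The rule uses $k_0$, τ, ν and the exponents. It does not use $g$, the design law or the scale function. For clean data, the condition $\eta_1<\eta^*$ reads

$$a\eta_1+\eta_2<1-\alpha\qquad\text{and}\qquad\eta_1<(1-\eta_2)\max\Big\{\frac12,\frac1a-\frac1d\Big\}.$$

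Both inequalities follow from (1). The improvement is strict unless $\alpha=0$ and $1/a-1/d\le1/2$. In that case the two ranges coincide, so the word "strictly" in item 1 of the Introduction must be read with this exception.

### 3.2. The Lower Bound

**Theorem 2.** *Let $p,\nu,b,k_0,k$ scale as in (C1) and (C2), with $\eta_2=0$, and let $0<a\le1$. Let the covariates be i.i.d. from any fixed bounded density with finite variance. Let $\varepsilon$ have the asymmetric normal density proportional to $K$. If $\eta_1>\eta^*$, there are scale functions $\sigma=\sigma_n(x)$ with $\mathbb P(\sigma\le t)=t^a$ on $[0,1]$ such that every rule returning at most $k$ indices satisfies*

$$\limsup_{n\to\infty}\ \inf_{\beta^*,Q}\ \mathbb P(\mathcal M^*\subseteq\widehat{\mathcal M})\le\frac d{d+1}.$$

*The infimum is over $\beta^*$ satisfying (C2) and all $Q$. The rule may know $\sigma_n$.*

Thus (3) is the exact minimax exponent when $k=n^{o(1)}$. With uniform covariates, the examples have a bounded design and sub-Gaussian errors with zero conditional expectile, as in Conditions (A3) and (A4) of [3].

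The two bounds meet for a geometric reason. To defeat a list of size $k$, at least $d+1$ sparse models must be confused, and their differences must span $d$ directions. A set of covariate values with probability $q$ can have width of order $q^{1/d}$ in all these directions, but it cannot be thinner.

### 3.3. A Faster First Pass

The first pass searches over all sparse supports. It can be replaced by a search over single covariates and pairs under one more condition.

**(C6)** $\mathbb Ex=0$, $\mathbb P(|x_j|>t)\le2\exp(-t/B)$ for all $j$ and $t>0$, and $\operatorname{Var}(v^Tx+x^TVx)\le B(\|v\|_2^2+\|V\|_F^2)$ for all vectors $v$ and matrices $V$.

This holds for centered, independent, uniformly sub-exponential covariates, and for centered normal designs with bounded eigenvalues.

Choose $\kappa>0$ with $a\eta_1+6\kappa<\min(\gamma,1-\alpha)$. For each power of two $h\in[b,1]$, the *probes* at bandwidth $h$ are $K'(\cdot/h)$ and $K''(\cdot/h)$, where $K''(0)$ is the left limit. At $h=1$ we add the probe $I(\cdot>0)$.

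Let χ range over the monomials $x_j$ and $x_jx_l$, $j\le l$. Let $\bar\chi$ be the same monomial with each coordinate clipped at $\pm\log^2n$. A vector $\beta'$ *flags* χ, and the indices in χ, if for some $h$ and some probe φ at $h$, the sample covariance of $\bar\chi(x_i)$ and $\varphi(r_i(\beta'))$ on the first half-sample is at least $n^{-2\kappa}h^a$ in absolute value.

Grow a tree of depth $k_0$ from the zero vector. A child is obtained by taking one flagged index outside the parent's support and giving it a non-zero value in Γ. At most $n^3$ flagged indices are used at each node. Let $J$ be the union of the supports of all nodes, and apply the second pass as before.

**Theorem 3.** *Assume (C1)–(C6), $\eta_2=0$ and $\eta_1<\eta^*$. This rule has the sure screening property. It uses at most $p^2n^{O(k_0^2)}$ arithmetic operations and function evaluations, which is $p^{2+o(1)}$ when $\alpha>0$.*

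### 3.4. The Choice of $k$

For $a=1$ and $\eta_2=0$, maximizing the piecewise linear function φ in (3) gives

$$\eta^*=\min\Big\{1-\alpha,\ \min\big(\gamma,\tfrac12\big)+(2\gamma-1)_+\Big(\frac12-\frac1d\Big)_+\Big\}. \tag{5}$$

Hence the exponent exceeds $1/2$ if and only if $\alpha<1/2$, $\gamma>1/2$ and $k\ge3k_0$. Table 1 gives some values.

**Table 1.** The exponent (5) for $\alpha=0$.

| Outlier fraction | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=10$ |
|---|---|---|---|---|---|
| $0$ | 1/2 | 1/2 | 2/3 | 3/4 | 9/10 |
| $n^{-3/4}$ | 1/2 | 1/2 | 7/12 | 5/8 | 7/10 |
| $n^{-1/2}$ | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |

The dependence on $k$ comes from the dependence of σ on $x$. If they are independent and $\eta_2=0$, the last assertion of Proposition 1 shows that one pass with $k=k_0$ succeeds for $\eta_1<\min(1-\alpha,\gamma)/a$. This value is the limit of (3) as $d\to\infty$.

## 4. Examples

Both examples use clean data, independent covariates, standard normal $\varepsilon$ and $\tau=1/2$.

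**Example 1.** Example 3 of [3] has $k_0=4$ and $\sigma=0.7x_1$, with $x_1$ uniform on $(0,1)$. Conditions (C3)–(C5) hold with $a=1$. Let the coefficients shrink with $n$, and take $\alpha=1/4$ and $k=16$. Condition (1) allows $\eta_1<3/8$, whereas Theorem 1 allows $\eta_1<3/4$. The latter guarantee holds for every scale function with the same marginal law.

**Example 2.** Let the covariates be standard normal, and take $\alpha=0$, $k_0=1$ and $k=3$. Let $R$ be the range of $x_1,\dots,x_4$, and set $\sigma=F_R(R)$, where $F_R$ is its distribution function. The scale is again uniform, but it is small only when these four covariates nearly agree. If one of them has a coefficient $n^{-\eta_1}$ with $\eta_1>2/3$, the proof of Theorem 2 shows that no rule can tell which. A list of three then misses it with worst-case probability at least $1/4-o(1)$. By Theorem 1, no uniformly distributed scale gives a smaller exponent.

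## 5. Conclusions

When the noise scale can approach zero as in (C5), condition (1) is not the limit of sure screening. For $k=n^{o(1)}$ the limit is (3), which accounts jointly for the dimension, the heterogeneity, the outliers and the screening size.

We have determined exponents only, and have not treated the boundary $\eta_1=\eta^*$. For $\eta_2>0$, Theorem 1 is not claimed to be sharp. The rules establish attainability and are not proposed as practical algorithms. Scales with $a>1$ and errors outside (C4), including the shifted normal errors used in [3] at $\tau\ne1/2$, remain open.

## Appendix A

Positive constants $c,C$ may change from line to line and do not depend on $n$. The function $K$ is continuously differentiable, with $|K'|\le1$ and $|K''|\le2$. Also, $K''\le-c$ on $[-1/2,1/2]$. Consequently,

$$|Z|\le1,\qquad|Z(r+v,r'+v)-Z(r,r')|\le2|v|,\qquad\int|Z(t,t-u)|\,dt\le C. \tag{A1}$$

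The last bound uses $\int|K(t)-K(t-u)|\,dt\le\min\{2\int K,\ |u|\int|K'|\}$.

**Lemma A1.** *Assume (C4) and (C5). There is $c_0\in(0,1]$ such that the following hold for $0<h\le1$.*

*(i) If a function ψ, possibly depending on $x$, satisfies $|\psi|\le C$ and $\int|\psi|\le C$, then $\mathbb E|\psi(e/h)|\le C'h^a\log(2/h)$.*

*(ii) For every $u=u(x)$,*
$$\mathbb E[K(e/h)-K((e-u)/h)\mid x,\sigma]\ge c\min(1,u^2/h^2)\,I(\sigma\le c_0h).$$

*(iii) $\mathbb EK''(e/h)\le-ch^a$.*

**Proof.** The density of $\varepsilon$ is bounded, so the expectation in (i) is at most a constant times

$$\mathbb E\min(1,h/\sigma)\le h+Bh^a\int_h^1w^{-a}\,dw\le Ch^a\log(2/h).$$

Let $\lambda=\sqrt\tau/(\sqrt\tau+\sqrt{1-\tau})$, so that $\rho_\tau(-\lambda)=\rho_\tau(1-\lambda)$. Up to endpoints, the upper level sets of the density of $\varepsilon$ are dilates of $[-\lambda,1-\lambda]$. As in Khinchine's representation of unimodal laws, we may therefore write $\varepsilon=L(U-\lambda)$, where $U$ is uniform on $(0,1)$ and independent of $L>0$.

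Condition on $\ell=\sigma L/h$ and put $F(v)=\mathbb EK(\ell(U-\lambda)-v)$. Then

$$F'(v)=\ell^{-1}\{K(-\lambda\ell-v)-K((1-\lambda)\ell-v)\}.$$

For $v>0$, the convex function $\rho_\tau$ attains its maximum over $[-\lambda\ell-v,(1-\lambda)\ell]$ at the left endpoint. Hence $F'(v)\le0$. Similarly, $F'(v)\ge0$ for $v<0$, so $F(0)\ge F(v)$ always.

If $\ell\le1/4$, then $F''\le-c$ on $[-1/4,1/4]$, and hence $F(0)-F(v)\ge c\min(1,v^2)$. Choose $c_0$ with $\mathbb P(c_0L\le1/4)\ge1/2$. This proves (ii).

Finally,

$$\mathbb E[K''(e/h)\mid\ell]=\ell^{-1}\{K'((1-\lambda)\ell)-K'(-\lambda\ell)\}\le0.$$

This quantity is at most $-c$ on $\{\ell\le1/4\}$, an event of probability at least $ch^a$. This proves (iii). □

**Lemma A2.** *Assume (C3). Let $\delta_1,\dots,\delta_D$ be vectors and $j_1,\dots,j_D$ be indices such that $|\delta_{l,j_l}|\ge b'>0$ and $\delta_{l,j_i}=0$ for $i>l$. Then, for $u>0$,*

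$$\mathbb P\big(\max_l|x^T\delta_l|\le u\big)\le(2Bu/b')^D.$$

**Proof.** Condition on all covariates except $x_{j_D}$. This fixes the first $D-1$ linear forms. The last constraint confines $x_{j_D}$ to an interval of length at most $2u/b'$, which has conditional probability at most $2Bu/b'$. The claim follows by induction. □

**Proof of Proposition 1.** Round the non-zero entries of $\beta^*$ away from zero to Γ, and call the result $\beta^\circ$. For $\beta'\in\mathcal B(J)$, put $\delta=\beta'-\beta^\circ$ and

$$\mu(\delta)=\mathbb EZ\big(e/h,(e-x^T\delta)/h\big).$$

The denominator of $Z$ here depends only on $x$. Lemma A1(ii) therefore gives

$$\mu(\delta)\ge c\,\mathbb E\big[\min(1,|x^T\delta|/h)\,I(\sigma\le c_0h)\big]\ge0. \tag{A2}$$

Generate the data by drawing a clean sample and replacing each observation with probability ν. The difference $T_h(\beta^\circ,\beta')-\mu(\delta)$ has three parts, each bounded uniformly in $\beta'$.

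- *Sampling.* By (A1) and Lemma A1(i), the variable defining $\mu(\delta)$ is bounded by one and has variance at most $Ch^a\log n$. Since $\log|\mathcal B(J)|\le Cn\xi$, Bernstein's inequality and a union bound give an error $O_P(\sqrt{h^a\xi\log n}+\xi)$.
- *Rounding.* Both residuals are shifted by $x^T(\beta^*-\beta^\circ)$. By (A1), the error is $O_P(k_0n^{-A}/h)=O_P(n^{-2})$.
- *Outliers.* Each replacement changes $T_h$ by at most $2/m$, for a total of $O_P(\nu)$.

All three are $o_P(z)$. We may thus work on the event that $|T_h(\beta^\circ,\beta')-\mu(\delta)|\le z$ for all $\beta'$. By (A2) and the antisymmetry of $T_h$, we have $\beta^\circ\in\mathcal C$, so $w_j\ge b$ on $\mathcal M^*$. Moreover, $\mu(\beta'-\beta^\circ)\le2z$ for every $\beta'\in\mathcal C$.

Suppose that an active index is discarded. Then more than $Dk_0$ indices have $w_j\ge b$. Set $\beta_0=\beta^\circ$. For $l=1,\dots,D$ in turn, the supports of $\beta_0,\dots,\beta_{l-1}$ cover at most $lk_0$ indices. We can therefore choose $j_l$ outside these supports and $\beta_l\in\mathcal C$ with $|\beta_{l,j_l}|\ge b$. The vectors $\delta_l=\beta_l-\beta_0$ satisfy the hypothesis of Lemma A2.

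Put $q=\mathbb P(\sigma\le c_0h)\ge ch^a$ and $u=(b/2B)(q/2)^{1/D}\ge cbh^{a/D}$. For a fresh observation, Lemma A2 gives

$$\mathbb P\big(\sigma\le c_0h,\ \max_l|x^T\delta_l|>u\big)\ge q/2. \tag{A3}$$

Together with (A2), this yields

$$2Dz\ge\sum_{l=1}^D\mu(\delta_l)\ge ch^a\min\{1,bh^{a/D}/h\},$$

with $c$ independent of $D$. This contradicts (4) for large $n$. If σ is independent of $x$, then (A3) holds with $u=b/(4B)$, which proves the last assertion. □

**Proof of Theorem 1.** Since $a\le1$, we have $\phi(s)\le s/a+\gamma-s\le\gamma/a$ for $s\le\gamma$. We can therefore choose $s_1$ with

$$a\eta_1<s_1<\min(\gamma,1-\alpha-\eta_2).$$

Set $h_1=n^{-s_1/a}$. In the first pass, $D=\lceil\log n\rceil$ and $\xi=n^{-(1-\alpha-\eta_2)+o(1)}$, so $Dz=o(h_1^a)$. Also, $h_1^{a/D}\ge\exp(-1)$ and $b/h_1\to\infty$. Hence (4) holds, and $\mathcal M^*\subseteq J$ with probability tending to one.

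By continuity, choose $0\le s_2<\min(\gamma,1-\eta_2)$ with $\phi(s_2)>\eta_1$. Set $h_2=n^{-s_2/a}$ and condition on the first half-sample. In the second pass $\xi=n^{-(1-\eta_2)+o(1)}$, so

$$z/h_2^a\le n^{-\min\{\gamma-s_2,(1-\eta_2-s_2)/2\}+o(1)}.$$

The right side tends to zero. It is also of smaller order than $bh_2^{a/d-1}=n^{-\eta_1+s_2(1/a-1/d)}$. Thus Proposition 1 applies with $D=d$. All its bounds are uniform as claimed. □

**Proof of Theorem 2.** Let $f\propto K$ be the density of $\varepsilon$, and note that $f(0)\le1$. We have $\mathbb E\rho_\tau'(\varepsilon)=0$ and $\rho_\tau(t+u)\le\rho_\tau(t)+\rho_\tau'(t)u+u^2$. Hence

$$\mathbb E\rho_\tau(\theta\varepsilon+u)-\mathbb E\rho_\tau(\varepsilon)\le u^2\qquad(0<\theta\le1). \tag{A4}$$

We treat the two terms in (3) separately.

*Case 1: $\eta_1>(1-\alpha)/a$.* Let $\sigma=F_1(x_1)^{1/a}$, where $F_1$ is the distribution function of $x_1$. Choose $j$ uniformly from $\{2,\dots,p\}$, give it the only non-zero coefficient $b$, and take $Q=P$.

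Compare this law with the reference model $y=(\sigma+b)\varepsilon$. By (A4), the Kullback–Leibler divergence per observation is at most

$$\mathbb E\log(1+b/\sigma)+\mathbb Ex_j^2\;\mathbb E\{b/(\sigma+b)\}^2\le C_{a'}b^{a'}$$

for every $0<a'<a$, because $\mathbb E\sigma^{-a'}<\infty$. Under the reference model, $j\in\widehat{\mathcal M}$ has probability at most $k/(p-1)$. The data-processing inequality gives

$$\mathbb P(j\in\widehat{\mathcal M})\le\frac{C_{a'}nb^{a'}+\log2}{\log\{(p-1)/k\}}.$$

This tends to zero when $a'$ is close enough to $a$.

*Case 2: $\eta_1>\max_{0\le s\le\gamma}\phi(s)$.*

*Step 1: the hypotheses.* Take disjoint blocks $G_0,\dots,G_d$ of $k_0$ indices each. Under hypothesis $l$, the coefficients equal $b$ on $G_l$ and vanish elsewhere. Put

$$S_l=\sum_{j\in G_l}x_j,\qquad R=\max_lS_l-\min_lS_l,\qquad W=F_R(R),\qquad\sigma=W^{1/a}.$$

The distribution function $F_R$ of $R$ is continuous. Hence $W$ is uniform, and σ has the required law.

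By Chebyshev's inequality, some interval of length $C\sqrt{k_0}$ carries at least half the mass of $S_0$. For $0<r\le\sqrt{k_0}$, divide it into $N\le C'\sqrt{k_0}/r$ cells of length at most $r$. By Jensen's inequality, all $d+1$ sums fall in a common cell with probability at least $2^{-d-1}N^{-d}$. Thus $F_R(r)\ge c_1(r/\sqrt{k_0})^d$ for a constant $c_1>0$, and

$$R\le C\sqrt{k_0}\,W^{1/d}\qquad\text{on }\{W<c_1\}. \tag{A5}$$

*Step 2: their separation.* Let $\Delta=\min(1,bR/\sigma)$. We claim that

$$\mathbb E\min(n^\gamma\Delta,\ n\Delta^2)\to0. \tag{A6}$$

On $\{W\ge c_1\}$, we have $\Delta\le CbR$. Since $\mathbb ER^2\le Ck_0$, this event contributes at most $C\min(n^\gamma b\sqrt{k_0},\ nb^2k_0)$. This tends to zero because $\eta_1>\phi(0)=\min(\gamma,1/2)$. The event $\{W\le n^{-\gamma}/\log n\}$ contributes at most $1/\log n$.

Cover the remaining values of $W$ by $O(\log n)$ intervals $(n^{-s}/2,n^{-s}]$ with $0\le s\le\gamma+o(1)$. On each, (A5) and the case assumption give, uniformly in $s$,

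$$\Delta\le n^{-\eta_1+s(1/a-1/d)+o(1)}\le n^{-\min\{\gamma-s,(1-s)/2\}-c}.$$

Each interval has probability at most $n^{-s}$ and therefore contributes at most $n^{-c}$. This proves (A6).

*Step 3: the outliers.* Let $f_l$ be the conditional density of $y$ given $x$ under hypothesis $l$. These are translates of one unimodal density, so

$$\int\max_lf_l\,dy\le1+\min\{d,f(0)bR/\sigma\}\le1+d\Delta.$$

Let $\Omega=\{x:\Delta>n^{\gamma-1}\}$ and $\theta=\mathbb E[I_\Omega(\int\max_lf_l\,dy-1)]$. If $\gamma=1$, then Ω is empty and $\theta=0$. Otherwise, (A6) gives $\theta=o(\nu)$. For large $n$, define

$$\tilde f_l=(1-\nu)\big\{I_{\Omega^c}f_l+I_\Omega\max_if_i\big\}+\{\nu-(1-\nu)\theta\}f_0.$$

This is a probability density with respect to the product of the design law and Lebesgue measure. It is at least $(1-\nu)f_l$, so it is a permitted contamination of hypothesis $l$.

By (A4), the conditional squared Hellinger distance between $f_l$ and $f_0$ is at most $2\Delta^2$. Adding a common non-negative function does not increase Hellinger distance. Therefore, by (A6),

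$$nH^2(\tilde f_l,\tilde f_0)\le2n\,\mathbb E[\Delta^2I_{\Omega^c}]\to0.$$

The $d+1$ laws of the full sample are thus within $o(1)$ of each other in total variation. Since $k<(d+1)k_0$, any list contains at most $d$ complete blocks. The $d+1$ success probabilities therefore sum to at most $d+o(1)$. □

**Proof of Theorem 3.** A suitable κ exists, as shown at the start of the proof of Theorem 1. All population covariances below refer to clean data.

*Step 1: the flags.* For every $\beta'$ and every probe at $h$, Lemma A1(i) gives $\mathbb E|\varphi(r(\beta'))|\le Ch^a\log n$. For the indicator probe this is trivial.

Apply Bernstein's inequality to $\bar\chi\varphi$, φ and $\bar\chi$. Take a union bound over monomials, probes and $\beta'\in\mathcal B(\{1,\dots,p\})$, and include the outliers as in Proposition 1. With probability tending to one, every sample covariance is within

$$n^{o(1)}\big(\nu+\xi+\sqrt{h^a\xi}\,\big)\le n^{-3\kappa+o(1)}h^a$$

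of $\operatorname{Cov}(\chi,\varphi(r(\beta')))$, where $\xi=n^{-(1-\alpha)+o(1)}$. Here we used that, by (C6), clipping changes population covariances by less than any fixed power of $1/n$. We work on this event.

For a fixed node and probe, write $c_\chi$ for the population covariance. By (C6),

$$\sum_\chi c_\chi^2=\operatorname{Cov}\Big(\sum_\chi c_\chi\chi,\varphi\Big)\le C\Big(\sum_\chi c_\chi^2\Big)^{1/2},$$

so $\sum_\chi c_\chi^2\le C$. A flagged monomial has $|c_\chi|\ge1/n$ for some probe. Each node thus flags $O(n^2\log n)$ indices, and the limit $n^3$ discards none of them.

*Step 2: progress.* Let $\mathcal N\subsetneq\mathcal M^*$. Let $\beta'$ equal $\beta^\circ$ on $\mathcal N$ and zero elsewhere. We show that $\beta'$ flags an index of $\mathcal M^*\setminus\mathcal N$.

Put $\delta=\beta^*-\beta'$, $\bar\delta=\|\delta\|_\infty\ge b$, $u=x^T\delta$ and $r=e+u$. Suppose that no such index is flagged. Every monomial with indices in $\mathcal M^*\setminus\mathcal N$ then has $|c_\chi|\le2n^{-2\kappa}h^a$. The other covariances are bounded, and $|\delta_j|\le n^{-A}\le n^{-3}\bar\delta$ on $\mathcal N$. Hence, for every probe,

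$$|\operatorname{Cov}(u^i,\varphi(r))|\le n^{-2\kappa+o(1)}\bar\delta^{\,i}h^a,\qquad i=1,2. \tag{A7}$$

Lemma A2 gives $\mathbb P\{|u|\le\bar\delta/(4B^2)\}\le1/(2B)$. In particular, $\mathbb Eu^2\ge c\bar\delta^2$.

First suppose that $\bar\delta\ge n^{-\kappa}$. The density of $\varepsilon$ is bounded below near zero, $\mathbb Eu=0$, and $\mathbb P(\sigma\le1)\ge1/B$. Therefore

$$\begin{aligned}\operatorname{Cov}(u,I(r>0))&=\mathbb E\big[u\{\mathbb P(e>-u\mid x,\sigma)-\mathbb P(\varepsilon>0)\}\big]\\&\ge c\,\mathbb E[|u|\min(1,|u|)I(\sigma\le1)]\ge c\bar\delta n^{-\kappa}.\end{aligned}$$

This contradicts (A7).

Now suppose that $\bar\delta<n^{-\kappa}$. Choose the power of two $h\in[n^\kappa\bar\delta,2n^\kappa\bar\delta)$, which lies in $[b,1]$. Let $\bar u=k_0\bar\delta\log^2n=n^{-\kappa+o(1)}h$. By (C6) and the Cauchy–Schwarz inequality, the event $\{|u|>\bar u\}$ contributes less than any fixed power of $1/n$ to the expectations below.

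The function $K''$ has at most one jump, at zero. Elsewhere its derivative is bounded and has Gaussian decay. Thus

$$\omega:=\sup_{|v|\le\bar u}\big|K''((e+v)/h)-K''(e/h)\big|\le CI(|e|\le\bar u)+C(\bar u/h)\exp\{-c(e/h)^2\}.$$

Lemma A1(i) gives $\mathbb E\omega\le n^{-a\kappa+o(1)}h^a$. Lemma A1(iii) then gives $\mathbb EK''(r/h)\le-ch^a$. On $\{|u|\le\bar u\}$, Taylor's formula yields

$$K(e/h)-K(r/h)\le-\frac uhK'(r/h)+\frac{u^2}{2h^2}K''(r/h)+\frac{\bar u^2}{h^2}\,\omega.$$

The left side has non-negative expectation by Lemma A1(ii). By (A7) and $\mathbb Eu=0$, the right side has expectation at most

$$h^a\big\{n^{-3\kappa+o(1)}-cn^{-2\kappa}+n^{-(2+a)\kappa+o(1)}\big\}.$$

For large $n$ this is at most $-(c/2)n^{-2\kappa}h^a$, a contradiction.

*Step 3: conclusion.* By Step 2 and induction, $\beta^\circ$ is a node of the tree, so $\mathcal M^*\subseteq J$. The tree has $n^{O(k_0)}$ nodes. The second pass therefore has $\xi=O(k_0^2\log n/n)=n^{-1+o(1)}$, and it succeeds as in Theorem 1.

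Each node costs $O(p^2n\log n)$ operations, and the second pass costs $n^{O(k_0^2)}$. If $\alpha>0$, then $k_0^2\log n=o(\log p)$, which gives the stated bound. □
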